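# `GL-Climb`: The Exact Price of Saturation in Ordered One-Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for estimating a low-rank matrix of logits from one-bit samples deteriorate exponentially in the logit range $\gamma$. This includes the instance-wise guarantee of `GL-LowPopArt` (Lee et al., 2026). We ask whether this cost is real, since low rank allows saturated entries to be extrapolated from the others. We answer the question for *ladders*, whose rows and columns follow a hidden ordering, as in skill-based preference models. For every ladder of fixed rank we determine the local minimax risk up to constants, under both uniform and adaptive sampling. The risk is polynomial in $\gamma$, and its order is not determined by the order of the Hessian. For a $d\times d$ Bradley–Terry matrix among rank-two matrices, the mean squared error from $N$ samples is $(d\gamma^3+\gamma^7)/N$ under uniform sampling and $(d\gamma^2+\gamma^6)/N$ under the best design. No ladder is easier, and at rank $r$ the exponent $7$ can rise to $4r-1$. Allowing one extra rank restores the exponential cost.

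## 1 INTRODUCTION

Binary data are often collected between parties of very different strength, such as novices and experts, or pupils and questions spanning many school years. Most outcomes are then foregone conclusions. An observation at a logit $z$ carries Fisher information about $e^{-|z|}$, so large logits are practically unobservable. A low-rank model nevertheless ties them to the logits of evenly matched pairs.

**Problem Setting.** Let $\Theta\in\mathbb R^{d\times d}$ be unknown and of rank $r$, and let $\mu(z)=(1+e^{-z})^{-1}$. In each of $N$ rounds, the learner picks an entry $(i,j)$ and observes $y\sim\mathrm{Ber}(\mu(\Theta_{ij}))$. Under *uniform sampling* the entries are i.i.d. uniform. Under an *adaptive policy* they may depend arbitrarily on the past. We write $\mathrm{MSE}=d^{-2}\,\mathbb E\|\widehat\Theta-\Theta\|_F^2$.

**Related Works.** Classical bounds for this problem depend on the worst-case curvature of $\mu$ (Davenport et al., 2014; Klopp et al., 2015; Lafond, 2015). Recent nonconvex analyses take a restricted curvature bound as an input (Cui and Xu, 2026). Lee et al. (2026) introduce a design objective $\mathrm{GL}(\pi;\Theta)$ built from the Hessian at the instance. Up to logarithms, they obtain $\mathrm{MSE}\lesssim rd/(N\,\mathrm{Harm}(\Theta))$, where $\mathrm{Harm}(\Theta)$ is the harmonic mean of the $\dot\mu(\Theta_{ij})$. They leave instance-wise optimality for completion open. In vector logistic regression with Gaussian design, the dependence on signal strength is known to be polynomial (Hsu and Mazumdar, 2024; Chardon et al., 2024).

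The closest algorithms complete a matrix from a chain of *known* overlapping blocks with additive noise. The bound of Bishop and Yu (2014) is exponential in the chain length. Zheng and Tang (2024) treat well-conditioned blocks in a regime where the accumulated error is a remainder term. Here the blocks are hidden, and the accumulated error can dominate. That variances add along paths like resistances is known for rank-one and additive matrices (Király and Theran, 2013; Chen et al., 2024).

**Main Contributions.** The harmonic mean is exponentially small as soon as a constant fraction of entries is saturated. *Can low rank substitute for the missing curvature, and at what price?*

- We propose `GL-Climb`, whose error on ladders is governed by an explicit ***extrapolation cost*** that is polynomial in $\gamma$. It needs a number of samples nearly linear in $d$. (Section 3)
- We prove ***matching local minimax lower bounds*** at every ladder, with no logarithmic or condition-number gap. Under uniform sampling the bounds match entry by entry. One design switch is as good as full adaptivity. (Section 4)
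- We exhibit ladders whose Hessians agree up to constants under every design, but whose rates differ polynomially. (Section 5.1)
- We show that a ***sixth-power barrier*** holds at every rank-two matrix with balanced factors, ordered or not. (Section 5.2)

## 2 TECHNICAL PRELIMINARIES

**Notation.** Write $\langle k\rangle=1+|k|$. The operator, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. We fix $r$ and a regularity constant $L\ge2$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $(r,L)$. We take $d=b\gamma$ for integers $b,\gamma$, with $\gamma$ larger than a suitable constant.

**Assumptions.** The first assumption says that a large gap in strength decides the outcome.

**Assumption 1.** There are unknown *levels* $s,t:[d]\to[\gamma]$, each taking every value $b$ times, such that
$$|\Theta_{ij}|\le L\langle s_i-t_j\rangle,\qquad \operatorname{sgn}(s_i-t_j)\,\Theta_{ij}\ge |s_i-t_j|/L-L .$$

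Thus $\|\Theta\|_\infty\asymp\gamma$. Let $I_k=\{i:s_i=k\}$ and $J_k=\{j:t_j=k\}$. Factor $\Theta=UV^\top$ with rows $u_i,v_j\in\mathbb R^r$, and put
$$S_k=\frac1b\sum_{i\in I_k}u_iu_i^\top,\quad T_k=\frac1b\sum_{j\in J_k}v_jv_j^\top,\quad \alpha_{ik}=u_i^\top S_k^{-1}u_i,\quad \beta_{jk}=v_j^\top T_k^{-1}v_j .$$
The *leverage* $\alpha_{ik}$ measures how hard it is to express row $i$ through the rows of level $k$. It does not depend on the factorization. The second assumption is a local form of incoherence.

**Assumption 2.** All $S_k,T_k$ are invertible, $\alpha_{ik}\le L\langle s_i-k\rangle^L$, and $\beta_{jk}\le L\langle t_j-k\rangle^L$.

A rank-$r$ matrix satisfying both assumptions is an ***$L$-ladder***. Examples are given in Section 5.1. Define
$$\lambda=1\wedge\min_k\frac{\sigma_r(\Theta_{I_kJ_k})}{b},\qquad \mathcal N(\Theta)=\{\Theta':\operatorname{rank}\Theta'\le r,\ \|\Theta'-\Theta\|_\infty\le\lambda/2\}.$$

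**Lemma 2.1.** For an $L$-ladder $\Theta$, the following statements and their column analogues hold.

(a) $S_l\preceq L\langle k-l\rangle^LS_k$. Hence $\alpha_{ik}\asymp\alpha_{il}$ when $|k-l|\lesssim1$.

(b) $\alpha_{ik}\gtrsim\langle s_i-k\rangle^2$.

(c) Every $\Theta'\in\mathcal N(\Theta)$ is a $9L$-ladder with the same levels, with $\lambda'\ge\lambda/2$ and $\alpha'_{ik}\asymp\alpha_{ik}$.

Our matching bounds require, for a large constant $C_0$,
$$N\ge d\,\big(\lambda^{-1}\gamma\log(dN)\big)^{C_0}.\tag{1}$$
The rates themselves do not involve $\lambda$.

## 3 `GL-Climb`: AN EXTRAPOLATING ESTIMATOR

### 3.1 Overview of `GL-Climb`

Stage I finds the unsaturated band by counting wins. Stage II estimates the blocks of this band and carries the factors from each block to the next.

Set $W=\lceil(2L+1)e^L\rceil+3$, $B=L(1+10W)$ and $\tau=C_1d\sqrt{b\log N/N}$, with $C_1$ a large constant. Let $\bar\mu$ equal $\mu$ on $[-B,B]$ and follow its tangent lines outside. With $\bar m$ a primitive of $\bar\mu$, define $\ell(X;Y)=\sum_e(\bar m(X_e)-Y_eX_e)$, summing over the entries of $X$.

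A *batch* consists of $n=\lfloor N/7\rfloor$ i.i.d. samples from a design $\pi$. It is stored as the matrix $Y$ in which $Y_{ij}$ is the number of ones seen at $(i,j)$, divided by $n\pi_{ij}$.

> **Algorithm 1: `GL-Climb`** (input: $r,\gamma,L$, and a Stage II design $\pi$)
>
> *Stage I: Locating the band*
>
> 1. From a uniform batch, compute $\hat s_i=b^{-1}\sum_jY_{ij}$ and $\hat t_j=\gamma-b^{-1}\sum_iY_{ij}$.
> 2. Let $k_h=2Wh$ for $1\le h\le K=\lfloor\gamma/2W\rfloor$. Put row $i$ in the *frame* $\hat I_h$ whose $k_h$ is nearest to $\hat s_i$. Define $\hat J_h$ likewise. The *blocks* are $\mathcal B_h=\hat I_h\times\hat J_h$ and $\mathcal B'_h=\hat I_{h+1}\times\hat J_h$, with $\mathcal B'_K=\emptyset$.
>
> *Stage II: Climbing, with fresh batches $Y^1,Y^2,Y^3$ from $\pi$*
>
> 3. On each block, minimize $\ell(X;Y^1)+\tau\|X\|_*$ and clip $X$ entrywise to $[-B,B]$. Let $\Phi_h,\Psi_h$ hold the top $r$ left and right singular vectors of $X$ on $\mathcal B_h$.
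> 4. On $\mathcal B_h$, let $X^{\rm r}$ minimize $\ell(\cdot\,;Y^2)$ over matrices with rows in $\operatorname{range}\Psi_h$. Let $X^{\rm c}$ do so over matrices with columns in $\operatorname{range}\Phi_h$.
> 5. With $Z(X)=X+(Y^3-\bar\mu(X))/\bar\mu'(X)$ entrywise, compute, for $i\in\hat I_h$ and $j\in\hat J_h$,
> $$\hat M_h=\Phi_h^\top Z(X)_{\mathcal B_h}\Psi_h,\quad \hat M'_h=\Phi_{h+1}^\top Z(X)_{\mathcal B'_h}\Psi_h,\quad \hat a_i=\Psi_h^\top Z(X^{\rm r})_{i\cdot},\quad \hat c_j=\Phi_h^\top Z(X^{\rm c})_{\cdot j}.$$
> 6. From $\hat U_1=I_r$, recursively set $\hat V_h^\top=\hat U_h^{-1}\hat M_h$ and $\hat U_{h+1}=\hat M'_h\hat V_h^{-\top}$.
> 7. For $i\in\hat I_g$ and $j\in\hat J_l$, set $\widetilde\Theta_{ij}=(\hat V_g^{-1}\hat a_i)^\top(\hat U_l^{-1}\hat c_j)$.
>
> **Return** $\widehat\Theta$, the entrywise clipping of $\widetilde\Theta$ to $[-L\gamma,L\gamma]$. Return $0$ if any step is undefined.

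Line 3 follows the known-design estimators of Koltchinskii et al. (2011) and Lafond (2015). Row-wise refitting, as in line 4, appears in Chen and Li (2024). The map $Z$ is the one-step correction used by Lee et al. (2026).

**Definition 3.1 (Extrapolation Cost).** Let
$$R_{ij}(k)=\alpha_{ik}\beta_{jk}\cdot\begin{cases}b&\text{if }k\in\{s_i,t_j\},\\1&\text{if }k\text{ is strictly between }s_i\text{ and }t_j,\\0&\text{otherwise,}\end{cases}$$
and $R(k)=d^{-2}\sum_{i,j}R_{ij}(k)$. Define
$$\mathrm{EX}_{\rm unif}=\gamma^2\sum_kR(k),\qquad \mathrm{EX}_{\min}=\Big(\sum_k\sqrt{R(k)}\Big)^2 .$$

**Theorem 3.1 (Error Rate of `GL-Climb`).** Let $\Theta$ be an $L$-ladder and assume (1).

(i) Under uniform sampling, $\mathbb E(\widehat\Theta_{ij}-\Theta_{ij})^2\lesssim\frac{\gamma^2}{N}\sum_kR_{ij}(k)$ for all $i,j$. Hence $\mathrm{MSE}\lesssim\mathrm{EX}_{\rm unif}/N$.

(ii) With the single-switch design of Section 3.2, $\mathrm{MSE}\lesssim\mathrm{EX}_{\min}/N$.

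### 3.2 The Optimal Design

First run Algorithm 1 with uniform sampling. Let $\widetilde R(h)$ be the cost in Definition 3.1, computed for $\widetilde\Theta$ with frames in place of levels and with $b$ unchanged. Then keep the frames and rerun Stage II with
$$\pi=\sum_h\omega_h\,\mathrm{Unif}(\mathcal B_h\cup\mathcal B'_h),\qquad \omega_h=\frac1{2K}+\frac{\widetilde R(h)^{1/2}}{2\sum_g\widetilde R(g)^{1/2}}.\tag{2}$$
The design behind the harmonic-mean bound samples in proportion to $1/\dot\mu(\Theta_{ij})$, so it concentrates on the most saturated entries. Design (2) never samples them.

**Proposition 3.1.** If $\alpha_{ik}\asymp\langle s_i-k\rangle^{2p}$ and $\beta_{jk}\asymp\langle t_j-k\rangle^{2p}$ for a fixed $p\geq 1$, then
$$\mathrm{EX}_{\min}\asymp d\gamma^{2p}+\gamma^{4p+2},\qquad \mathrm{EX}_{\rm unif}\asymp\gamma\,\mathrm{EX}_{\min}.$$
For every $L$-ladder,
$$d\gamma^2+\gamma^6\lesssim\mathrm{EX}_{\min}\lesssim d\gamma^L+\gamma^{2L+2},\qquad \gamma\le\mathrm{EX}_{\rm unif}/\mathrm{EX}_{\min}\le\gamma^2 .$$

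### 3.3 Comparison with Prior Works

The table lists bounds on $N\cdot\mathrm{MSE}$ for ladders. The last three rows are optimal.

| Estimator | Uniform sampling | Optimized design |
|---|---|---|
| Penalized MLE (Klopp et al., 2015) | $de^{\Omega(\gamma)}$ | n/a |
| `GL-LowPopArt` (Lee et al., 2026) | $de^{\Omega(\gamma)}$ | $de^{\Omega(\gamma)}$ |
| `GL-Climb`, any ladder | $\mathrm{EX}_{\rm unif}$ | $\mathrm{EX}_{\min}$ |
| `GL-Climb`, model (A) of Section 5.1 | $d\gamma^3+\gamma^7$ | $d\gamma^2+\gamma^6$ |
| `GL-Climb`, model (B) of Section 5.1 | $d\gamma^{2r-1}+\gamma^{4r-1}$ | $d\gamma^{2r-2}+\gamma^{4r-2}$ |

The second row persists if one uses the sharper bound $\mathrm{GL}/(Nd^2)$ in place of the harmonic mean. The Hessian is $\mathbf H=\operatorname{diag}(\pi_{ij}\dot\mu(\Theta_{ij}))$, and $\mathrm{GL}$ is the largest row or column sum of the array $1/(\pi_{ij}\dot\mu(\Theta_{ij}))$. So every design satisfies
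$$\mathrm{GL}(\pi;\Theta)\ge\frac{\operatorname{tr}\mathbf H^{-1}}d\ge\frac1d\Big(\sum_{i,j}\dot\mu(\Theta_{ij})^{-1/2}\Big)^2\gtrsim d^3e^{\gamma/2L}.$$

### 3.4 Proof Sketch of Theorem 3.1

Each step of line 6 multiplies the current basis by a small $r\times r$ error. To first order, the error of entry $(i,j)$ therefore has one term for its row, one for its column, and one for each block between them. Their variances give the terms of Definition 3.1. Lines 3–5 reduce the bias from the link to second order, even when most entries are never observed. Appendix B gives the proof.

## 4 LOCAL MINIMAX LOWER BOUNDS

**Theorem 4.1.** Let $\Theta$ be an $L$-ladder and assume (1). Every estimator, even one that knows $\Theta$ and its levels, obeys the following bounds.

(i) Under uniform sampling, for all $i,j$,
$$\sup_{\Theta'\in\mathcal N(\Theta)}\mathbb E_{\Theta'}(\widehat\Theta_{ij}-\Theta'_{ij})^2\gtrsim\frac{\gamma^2}N\sum_kR_{ij}(k),\qquad \sup_{\mathcal N(\Theta)}\mathrm{MSE}\gtrsim\frac{\mathrm{EX}_{\rm unif}}N .$$

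(ii) Under any adaptive policy, $\sup_{\mathcal N(\Theta)}\mathrm{MSE}\gtrsim\mathrm{EX}_{\min}/N$.

If $\Theta$ is skew-symmetric and $s=t$, the suprema may be restricted to skew-symmetric matrices, with $i\ne j$ in the entrywise bound.

*Proof Sketch.* Besides perturbing single rows and columns, we *bend* the ladder by changing the basis of all factors above a level $k$. To first order, this alters only entries that straddle $k$. It alters the distant ones most, and those are saturated. Appendix C applies the van Trees inequality to independent bends at all levels.

**Instance-wise Optimality.** By Lemma 2.1(c), `GL-Climb` run with constant $9L$ satisfies Theorem 3.1 uniformly over $\mathcal N(\Theta)$, after enlarging $C_0$. The local minimax MSE is therefore $\asymp\mathrm{EX}_{\rm unif}/N$ under uniform sampling and $\asymp\mathrm{EX}_{\min}/N$ over all policies.

**Requirement on the Rank.** `GL-Climb` uses the exact rank, whereas `GL-LowPopArt` does not. This difference accounts for the exponential gap.

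**Proposition 4.1.** Enlarge $\mathcal N(\Theta)$ by allowing rank $r+1$. Then for every $N$, policy and estimator,
$$\sup\mathrm{MSE}\gtrsim\min\{\lambda^2,\ de^{\gamma/2L}/N\}.$$

## 5 APPLICATIONS

### 5.1 Comparable Hessians, Different Rates

Let $b\ge r$, $x_i=i/b$ and $s_i=t_i=\lceil x_i\rceil$. The indices may be permuted arbitrarily. Consider two models of rank $r$.

**(A) Skill plus style.** Let $\Theta_{ij}=x_i-x_j+p_i^\top q_j$ with bounded $p_i,q_j\in\mathbb R^{r-2}$. Assume that within each level, the empirical covariances of $(x_i,p_i)$ and of $(x_j,q_j)$ have eigenvalues bounded below. One choice is $p_i=q_i=((x_i-s_i)^m)_{m=2}^{r-1}$. The case $r=2$ is the Bradley–Terry matrix.

**(B) Slightly curved skill.** For $r\ge3$, let $\Theta_{ij}=x_i-x_j+((x_i-x_j)/\gamma)^{r-1}$.

**Corollary 5.1.** Both models are ladders with $L$ independent of $d,\gamma$ and with $\lambda\gtrsim\gamma^{-r(r-1)}$. Under (1), their local minimax rates are those in Section 3.3.

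The two matrices differ by $O(1)$ in each entry, and $\log\dot\mu$ is 1-Lipschitz. Their Hessians thus agree up to constant factors under every design, as do $\mathrm{GL}$ and $\mathrm{Harm}$. Yet their rates differ by a factor of order at least $\gamma^{2r-4}$.

### 5.2 Rank-Two Preferences

With one-hot features, the bilinear preference model studied by Lee et al. (2026) is our problem with skew-symmetric $\Theta$. Theorems 3.1 and 4.1 give its estimation rate at ladders with $s=t$. At rank two, the sixth power also occurs without any ordering, and at every sample size.

**Theorem 5.1.** Let $\Theta_{ij}=\gamma\rho_i\rho'_j\sin(\phi_i-\psi_j)$, with any $\gamma\ge1$, any $\rho_i,\rho'_j\in[1/L,L]$ and arbitrary angles. For every $N$, policy and estimator, there is a matrix $\Theta'$ of rank at most two with $|\Theta'_{ij}-\Theta_{ij}|\le|\Theta_{ij}|/2$ at which
$$\mathrm{MSE}\gtrsim\frac{d^{-2}\sum_{i,j}\Theta_{ij}^6}{N+\gamma^4}.$$
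If $\rho=\rho'$ and $\phi=\psi$, then $\Theta'$ can be taken skew-symmetric.

Every rank-two matrix whose factors each have rows of comparable length has this form. If a constant fraction of its entries has order $\gamma$, small relative error needs $N\gtrsim\gamma^4$ samples, whatever the dimension.

*Proof Sketch.* Reparametrize the circle of angles and rescale the lengths so that areas are preserved. Small logits then change only at third order. This is the classical expansion that produces the Schwarzian derivative (Ovsienko and Tabachnikov, 2005). Appendix D gives the proof.

## 6 CONCLUSION

On ladders, exact low rank turns the exponential cost of saturation into an explicit polynomial one, set by local leverages. We have not optimized the dependence on $r$ and $L$ or the exponent $C_0$. We also do not prove an upper bound matching Theorem 5.1 outside ladders.

## A PROOFS OF THE LEVERAGE COMPUTATIONS

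**Proof of Lemma 2.1.** (a) Average $u_iu_i^\top\preceq\alpha_{ik}S_k$ over $i\in I_l$.

(b) For every $j$, Cauchy–Schwarz gives
$$\Theta_{ij}^2\le\alpha_{ik}\,v_j^\top S_kv_j\le\alpha_{ik}L^2\langle k-t_j\rangle^2.$$
If $|s_i-k|\ge2L^2$, take $t_j=k$, so that $|\Theta_{ij}|\ge|s_i-k|/2L$. Otherwise take $|t_j-s_i|=\lceil2L^2\rceil$, so that $|\Theta_{ij}|\ge L$ and $\langle k-t_j\rangle\lesssim1$.

(c) Weyl's inequality gives $\sigma_r(\Theta'_{I_kJ_k})\ge b\lambda/2$. So $\Theta'$ has rank $r$ and $S'_k,T'_k$ are invertible. Observe that
$$\sqrt{\alpha_{ik}/b}=\min\{\|x\|:x^\top\Theta_{I_kJ_k}=\Theta_{iJ_k}\}.$$
For the minimizer $x$, the residual $\Theta'_{iJ_k}-x^\top\Theta'_{I_kJ_k}$ has norm at most $\frac\lambda2(\sqrt b+b\|x\|)$. It lies in the row space of $\Theta'_{I_kJ_k}$, because this block has the same rank as $\Theta'$. Correcting $x$ accordingly gives $\sqrt{\alpha'_{ik}}\le2\sqrt{\alpha_{ik}}+1$. Hence $\Theta'$ is a $9L$-ladder. The same inequality holds with the two matrices exchanged, and both leverages are $\gtrsim1$ by (b). ∎

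**Proof of Proposition 3.1.** Suppose the leverages have exponent $2p$. Pairs with $k\in\{s_i,t_j\}$ contribute $\asymp d^{-2}\cdot bd\cdot b\gamma^{2p}=d\gamma^{2p-2}$ to $R(k)$. The other pairs contribute $\lesssim\gamma^{4p}$, and $\asymp\gamma^{4p}$ when $\gamma/3\le k\le2\gamma/3$. Summing gives the first claim. The bounds on $\mathrm{EX}_{\min}$ follow by monotonicity in the leverages, using Lemma 2.1(b) and Assumption 2. Finally, $\sum_kR(k)\le\mathrm{EX}_{\min}\le\gamma\sum_kR(k)$. ∎

**Proof of Corollary 5.1.** Assumption 1 is immediate. Fix a level $k$.

In (A), take $u_i=(x_i-k,1,p_i)$ and $v_j=(1,k-x_j,q_j)$. Then $S_k$ and $T_k$ have bounded entries and determinants $\gtrsim1$, so their eigenvalues are $\asymp1$. Hence $\lambda\asymp1$ and $\alpha_{ik}\asymp\|u_i\|^2\asymp\langle s_i-k\rangle^2$. The same holds for $\beta$.

In (B), let $e(z)=(1,z,\dots,z^{r-1})$. Then $\Theta_{ij}=e(x_i-k)^\top A\,e(x_j-k)$ for a bounded anti-triangular matrix $A$ whose antidiagonal entries have modulus at least $\gamma^{1-r}$. Thus $\sigma_r(A)\gtrsim|\det A|\ge\gamma^{-r(r-1)}$. The Gram matrix of $e(x_i-k)$ over $I_k$ is positive definite for each $b\ge r$ and has a positive definite limit as $b\to\infty$. Its eigenvalues are therefore $\asymp1$. So $\lambda\gtrsim\gamma^{-r(r-1)}$ and $\alpha_{ik}=\beta_{ik}\asymp\langle s_i-k\rangle^{2r-2}$.

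Now apply Proposition 3.1 with $p=1$ and $p=r-1$. ∎

## B PROOF OF THEOREM 3.1 – ERROR BOUND

Let $\epsilon=\sqrt{d/N}$. The symbol $\mathsf P$ denotes a quantity bounded by $(\lambda^{-1}\gamma\log(dN))^C$, where $C$ may change between occurrences but does not depend on $C_0$. By (1), each occurrence of $\mathsf P\epsilon$ is as small as we need.

Choose the factorization with $S_1=I_r$. The eigenvalues of $T_1^{1/2}$ are then the nonzero singular values of $\Theta_{I_1J_1}/b$, which lie in $[\lambda,L]$. Lemma 2.1(a) and Assumption 2 give
$$\|S_k^{\pm1}\|,\ \|T_k^{\pm1}\|,\ \|u_i\|,\ \|v_j\|\le\mathsf P.\tag{3}$$

We use Bernstein's inequality (Tropp, 2012, Theorem 1.6). If $A_m$ are independent centered $p\times q$ matrices with $\|A_m\|\le a$ and $\|\sum\mathbb EA_mA_m^\top\|\vee\|\sum\mathbb EA_m^\top A_m\|\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\sum A_m\Big\|\ge x\Big)\le(p+q)\exp\Big(-\frac{x^2/2}{\sigma^2+ax/3}\Big).$$
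We apply it $O(d)$ times, each with failure probability $N^{-10}$. Since the output is clipped, failures add $O(\gamma^2N^{-9})\lesssim b/N$ to any entrywise risk. All claimed bounds are $\gtrsim b/N$, so we work outside these failures.

### B.1 Stage I

Assumption 1 gives $|\mu(\Theta_{ij})-\mathbb 1\{t_j\le s_i\}|\le e^{L-|s_i-t_j|/L}$. Summing shows that $|\mathbb E\hat s_i-s_i|$ and $|\mathbb E\hat t_j-t_j|$ are at most $(2L+1)e^L+1$.

Each score is a sum of independent terms bounded by $d\gamma/n$, with total variance at most $d\gamma^2/n$. By Bernstein's inequality it is within $1$ of its mean, so its distance to the true level is less than $W$. Every level is within $2W$ of some $k_h$. Therefore
$$I_{k_h}\subseteq\hat I_h\subseteq\{i:|s_i-k_h|\le4W\},\tag{4}$$
and likewise for columns. Frames thus have size $\asymp b$, and $|\Theta_{ij}|\le B$ on every block. We condition on the frames.

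### B.2 Local Estimates

Suppose that $\pi_{ij}\gtrsim\omega_h/b^2$ on $\mathcal B_h\cup\mathcal B'_h$, where $\gamma^{-2}\le\omega_h\le1$. This holds for (2), and for uniform sampling with $\omega_h=\gamma^{-2}$. In particular $\pi_{ij}\gtrsim d^{-2}$ on the blocks.

Let $\Xi=Y-\mu(\Theta)$ be the noise of a batch. For a fixed matrix $D$ supported on the blocks,
$$\mathbb E\langle D,\Xi\rangle^2\le\frac1n\sum_{i,j}D_{ij}^2/\pi_{ij}.\tag{5}$$
On one block, Bernstein's inequality with $a\lesssim d^2/N$ and $\sigma^2\lesssim bd^2/N$ gives $\|\Xi\|\le\tau\le b\mathsf P\epsilon$. If $\|D\|_F\lesssim1$ and $\|D\|_\infty\le\mathsf P/\sqrt b$, its scalar case gives
$$|\langle D,\Xi\rangle|\lesssim d\sqrt{\frac{\log N}N}+\frac{\mathsf Pd^2\log N}{N\sqrt b}\le\sqrt b\,\mathsf P\epsilon.\tag{6}$$
Note also that $\kappa\le\bar\mu'\le1/4$ for the constant $\kappa=\dot\mu(B)$, and that $\bar\mu'$ is 1-Lipschitz.

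**Line 3.** Let $M$ be a block of $\Theta$, and let $M+\Delta$ be the minimizer. Let $\Delta_2$ be the part of $\Delta$ orthogonal to both singular subspaces of $M$. Then $\Delta_1=\Delta-\Delta_2$ has rank at most $2r$, and $\|M+\Delta\|_*\ge\|M\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. Strong convexity gives
$$\tfrac\kappa2\|\Delta\|_F^2\le\tau\big(\|\Delta\|_*+\|M\|_*-\|M+\Delta\|_*\big)\le2\tau\sqrt{2r}\,\|\Delta\|_F .$$
Clipping does not increase the error, so
$$\|X-M\|_F\le b\,\mathsf P\epsilon.\tag{7}$$

On $\mathcal B_h$, (4) gives $\sigma_r(M)\ge b\lambda$, hence $\sigma_r(X)\ge b\lambda/2$. We have $\Psi_h=X^\top\Phi_h\Sigma^{-1}$, where $\Sigma$ holds the top $r$ singular values. Since $X$ has bounded entries, this identity and its transpose give
$$\|\Phi_h\|_\infty,\ \|\Psi_h\|_\infty\le\mathsf P/\sqrt b.\tag{8}$$

Let $\Pi=\Psi_h\Psi_h^\top$. Then $\|M(I-\Pi)\|\le\|M-X\|+\sigma_{r+1}(X)\le2\|M-X\|$. So every $z$ in the row space of $M$ satisfies
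$$\|z-\Pi z\|\le\mathsf P\epsilon\|z\|.\tag{9}$$
That row space is the range of $V_{\hat J_h}$. Define the $r\times r$ matrices $U_h=\Phi_h^\top U_{\hat I_h}$ and $V_h=\Psi_h^\top V_{\hat J_h}$. By (4), (9) and its column analogue,
$$U_h^\top U_h\succeq\tfrac b2S_{k_h},\qquad V_h^\top V_h\succeq\tfrac b2T_{k_h}.\tag{10}$$

**Line 4.** The problem separates over rows. Let $x,z,y,\xi$ be corresponding rows of $X^{\rm r},M,Y^2,\Xi^2$. Optimality means $\Pi(\bar\mu(x)-y)=0$. Strong monotonicity of $\bar\mu$ gives
$$\kappa\|x-\Pi z\|\le\|\Pi(y-\bar\mu(\Pi z))\|\le\|\Psi_h^\top\xi\|+\tfrac14\|z-\Pi z\|.$$
Since $\|z\|\lesssim\sqrt b$, the bounds (6), (8) and (9) yield
$$\|x-z\|\le\sqrt b\,\mathsf P\epsilon.\tag{11}$$
The same holds for the columns of $X^{\rm c}$.

**Line 5.** For any pilot $X$, Taylor's theorem gives, entrywise on the blocks,
$$Z(X)-\Theta=\Xi^3/\bar\mu'(X)+O\big((X-\Theta)^2\big).\tag{12}$$
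For $i\in\hat I_h$ and $j\in\hat J_h$, define the errors
$$E_h=U_h^{-1}\hat M_hV_h^{-\top}-I,\quad E'_h=U_{h+1}^{-1}\hat M'_hV_h^{-\top}-I,\quad \zeta_i=V_h^{-1}\hat a_i-u_i,\quad \zeta'_j=U_h^{-1}\hat c_j-v_j .$$
Each is linear in $Z-\Theta$, so (12) splits it into a noise part and a bias part. By (3) and (10), $\|U_h^{-1}\|,\|V_h^{-1}\|\le\mathsf P/\sqrt b$.

The noise parts are $O(\mathsf P\epsilon)$ by (6) and (8). By (8), the bias of $E_h$ or $E'_h$ is at most $\mathsf Pb^{-2}\|X-M\|_F^2$, and that of $\zeta_i$ is at most $\mathsf Pb^{-1}\|x-z\|^2$. Columns are symmetric. By (7) and (11), all bias parts are $O(\mathsf P\epsilon^2)$.

### B.3 Propagation along the Ladder

Replacing $\hat U_1$ by any invertible matrix leaves $\widetilde\Theta$ unchanged, so take $\hat U_1=U_1$. Induction on line 6 gives
$$\hat U_h=U_hG_h,\qquad \hat V_h^\top=G_h^{-1}(I+E_h)V_h^\top,\qquad G_{h+1}=(I+E'_h)(I+E_h)^{-1}G_h,\quad G_1=I.$$
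All inverses exist because the errors are small. For $i\in\hat I_g$ and $j\in\hat J_l$,
$$\widetilde\Theta_{ij}=(u_i+\zeta_i)^\top(I+E_g)^{-1}G_gG_l^{-1}(v_j+\zeta'_j).$$
There are $O(\gamma)$ matrix factors, each $I+O(\mathsf P\epsilon)$. Expanding gives
$$\widetilde\Theta_{ij}-\Theta_{ij}=\zeta_i^\top v_j+u_i^\top\zeta'_j-u_i^\top E_gv_j+\operatorname{sgn}(g-l)\sum_{g\wedge l\le h<g\vee l}u_i^\top(E'_h-E_h)v_j+O(\mathsf P\epsilon^2).\tag{13}$$
In particular $\|\widetilde\Theta-\Theta\|_\infty\le\mathsf P\epsilon\le\lambda/2$, so $\widetilde\Theta\in\mathcal N(\Theta)$.

Move the bias parts into the remainder. Each remaining term has the form $\langle D,\Xi^3\rangle$, where $D$ is supported on one block and determined by earlier batches. For $u_i^\top E_hv_j$,
$$D=(\Phi_hU_h^{-\top}u_i)(\Psi_hV_h^{-\top}v_j)^\top/\bar\mu'(X),\qquad \|D\|_F^2\lesssim\alpha_{ik_h}\beta_{jk_h}/b^2,$$
by (10). Lemma 2.1(a) gives the same bound for $E'_h$. Similarly, $\|D\|_F^2\lesssim\beta_{jk_g}/b$ for $\zeta_i^\top v_j$, and $\|D\|_F^2\lesssim\alpha_{ik_l}/b$ for $u_i^\top\zeta'_j$.

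Let $R^\circ_{ij}(h)$ equal $\alpha_{ik_h}\beta_{jk_h}$ times $b$ if $h\in\{g,l\}$, times $1$ if $h$ is strictly between $g$ and $l$, and times $0$ otherwise. At most four terms of (13) use any one block, and all leverages are $\gtrsim1$. Hence (5) yields
$$\mathbb E(\widehat\Theta_{ij}-\Theta_{ij})^2\lesssim\frac1N\sum_h\frac{R^\circ_{ij}(h)}{\omega_h}.\tag{14}$$
The squared remainder is absorbed because $\mathsf P\epsilon^4\le\epsilon^2/\gamma=b/N$. Clipping only reduces the error.

### B.4 From Frames to Levels

We have
$$R^\circ_{ij}(h)\lesssim\sum_{k:|k-k_h|\le4W}R_{ij}(k).\tag{15}$$
To see this, take $k=s_i$ if $h=g$, and $k=t_j$ if $h=l$. If $h$ is strictly between $g$ and $l$, take the point nearest to $k_h$ in the closed interval with ends $s_i,t_j$. In each case (4) gives $|k-k_h|\le4W$, and Lemma 2.1(a) applies.

Each $k$ occurs in (15) for $O(1)$ values of $h$. Part (i) now follows from (14) with $\omega_h=\gamma^{-2}$.

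For part (ii), let $R^\circ(h)=d^{-2}\sum_{i,j}R^\circ_{ij}(h)$. The first run gives $\widetilde\Theta\in\mathcal N(\Theta)$. By (4) and Lemma 2.1(a,c), its leverages relative to frame $h$ are $\asymp\alpha_{ik_h}$ and $\asymp\beta_{jk_h}$. Thus $\widetilde R(h)\asymp R^\circ(h)$. Applying (14) to the second run with the weights (2), and then (15), gives
$$\mathrm{MSE}\lesssim\frac1N\Big(\sum_h\sqrt{R^\circ(h)}\Big)^2\lesssim\frac{\mathrm{EX}_{\min}}N.\qquad∎$$

## C PROOF OF THEOREM 4.1 – LOCAL MINIMAX LOWER BOUND

### C.1 The van Trees Inequality

Let $\Theta(\theta)$ be a smooth family. Give the coordinates of $\theta$ independent priors with density proportional to $(1-x^2/\eta^2)^2$ on $[-\eta,\eta]$. Each has Fisher information $10/\eta^2$. Let $N_{ij}$ count the samples of entry $(i,j)$, and let $\mathbb E$ include the prior. For any policy, any smooth scalar function $f(\theta)$ and any estimator $\hat f$,
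$$\mathbb E(\hat f-f)^2\ge(\mathbb E\nabla f)^\top\mathcal J^{-1}\,\mathbb E\nabla f,\qquad \mathcal J=\sum_{i,j}\mathbb E\big[N_{ij}\,\dot\mu(\Theta_{ij}(\theta))\,\nabla\Theta_{ij}\nabla\Theta_{ij}^\top\big]+\frac{10}{\eta^2}I.\tag{16}$$

This is the van Trees inequality (Gill and Levit, 1995). For adaptive policies, let $\xi$ be the $\theta$-gradient of the joint log-density. Integration by parts gives $\mathbb E[(\hat f-f)\xi]=\mathbb E\nabla f$. The data contribute martingale increments $(y-\mu(\Theta_{ij}(\theta)))\nabla\Theta_{ij}$ to $\xi$, so $\mathbb E\xi\xi^\top=\mathcal J$. Cauchy–Schwarz gives (16).

### C.2 Three Families

Take $\eta^2=b\gamma^2/N$, so that $\eta\le\mathsf P\epsilon$. By (3), each family below stays within $\mathsf P\epsilon$ of $\Theta$ entrywise, and so lies in $\mathcal N(\Theta)$. On this set $\dot\mu(\Theta'_{ij})\lesssim e^{-|s_i-t_j|/L}$. Half of this decay absorbs any fixed power of $\langle s_i-t_j\rangle$.

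For each family, define
$$\bar N_{ij}=e^{-|s_i-t_j|/2L}\,\mathbb EN_{ij},\qquad m_i=\frac N{b\gamma^2}+\sum_j\bar N_{ij},\qquad n_k=\frac N{\gamma^2}+\sum_{i,j:\ s_i\wedge t_j\le k\le s_i\vee t_j}\bar N_{ij}.$$
For every policy, $\sum_{i\in I_k}m_i\le n_k$ and $\sum_kn_k\lesssim N$. Under uniform sampling, $m_i\lesssim N/(b\gamma^2)$ and $n_k\lesssim N/\gamma^2$.

**Rows.** Let $u_i(\theta)=u_i+T_{s_i}^{-1/2}\theta_i$ with $\theta_i\in\mathbb R^r$. Entry $(i,j)$ depends only on $\theta_i$, and its gradient has squared norm $\beta_{js_i}$. So $\mathcal J\preceq C\operatorname{diag}(m_iI_r)$, and (16) gives
$$\mathbb E(\widehat\Theta_{ij}-\Theta_{ij}(\theta))^2\gtrsim\beta_{js_i}/m_i.\tag{17}$$
By convexity, $\sum_{i\in I_k}1/m_i\ge b^2/n_k$. The Bayes MSE is therefore $\gtrsim\sum_kR^{\rm row}(k)/n_k$, where $R^{\rm row}(k)=b^2d^{-2}\sum_j\beta_{jk}$.

**Columns.** The symmetric construction gives the analogous bounds, with $R^{\rm col}(k)=b^2d^{-2}\sum_i\alpha_{ik}$.

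**Bends.** Let $\theta=(\theta_k)_{k\le\gamma}$ with $\theta_k\in\mathbb R^{r\times r}$. Put $F_k=S_k^{-1/2}\theta_kT_k^{-1/2}$ and
$$u_i(\theta)=u_i+\sum_{k\le s_i}F_k^\top u_i,\qquad v_j(\theta)=v_j-\sum_{k\le t_j}F_kv_j .$$
Let $g_{ij}$ be the gradient of entry $(i,j)$ at $\theta=0$. Its $k$th block is
$$\operatorname{sgn}(s_i-t_j)\,S_k^{-1/2}u_iv_j^\top T_k^{-1/2}\quad\text{if }s_i\wedge t_j<k\le s_i\vee t_j,$$
and zero otherwise. A nonzero block has squared norm $\alpha_{ik}\beta_{jk}$. Thus $\|g_{ij}\|^2\lesssim\langle s_i-t_j\rangle^{2L+1}$, and $g_{ij}g_{ij}^\top$ is at most $\|g_{ij}\|^2$ times the projection onto these blocks.

By (3), the gradient at a general $\theta$ is $g_{ij}+O(\mathsf P\epsilon)$. Since $N\mathsf P\epsilon^2+\eta^{-2}\lesssim N/\gamma^2$, we obtain $\mathcal J\preceq C\operatorname{diag}(n_kI_{r^2})$. Since $\alpha_{ik}\beta_{jk}\gtrsim1$, the $O(\mathsf P\epsilon)$ term changes the norm of each nonzero block by at most a factor of two. So (16) gives
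$$\mathbb E(\widehat\Theta_{ij}-\Theta_{ij}(\theta))^2\gtrsim\sum_{k\text{ strictly between }s_i,t_j}\frac{\alpha_{ik}\beta_{jk}}{n_k}.\tag{18}$$
The Bayes MSE is $\gtrsim\sum_kR^{\rm bend}(k)/n_k$, where $R^{\rm bend}(k)$ is the part of $R(k)$ from pairs that strictly straddle $k$.

**Combining the Families.** We have $\alpha_{is_i}\asymp\beta_{jt_j}\asymp1$, so $R\asymp R^{\rm row}+R^{\rm col}+R^{\rm bend}$. A supremum over $\mathcal N(\Theta)$ dominates the average of the three Bayes risks. Part (i) follows from (17), its column analogue and (18). For part (ii), each family satisfies
$$\sum_k\frac{R^\bullet(k)}{n_k}\ge\frac{\big(\sum_k\sqrt{R^\bullet(k)}\big)^2}{\sum_kn_k}\gtrsim\frac1N\Big(\sum_k\sqrt{R^\bullet(k)}\Big)^2 .$$
The three right-hand sides sum to $\gtrsim\mathrm{EX}_{\min}/N$.

### C.3 The Skew-Symmetric Case

Here $\Theta=UQU^\top$ with $Q$ skew-symmetric, $v_j=Qu_j$ and $\beta=\alpha$. Since $T_1=QQ^\top$, we have $\|Q^{\pm1}\|\le\mathsf P$. We use the families $U(\theta)QU(\theta)^\top$.

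In the row family, an entry with $i\ne j$ depends only on $\theta_i$ and $\theta_j$. Its $\theta_i$-gradient is $T_{s_i}^{-1/2}v_j+O(\mathsf P\epsilon)$. So (17) holds for $i\neq j$ after replacing $N_{ij}$ by $N_{ij}+N_{ji}$. Omitting $j=i$ changes $\sum_j\beta_{js_i}$ by at most a constant factor. Since $\Theta_{ij}=-\Theta_{ji}$, this family also gives the column bound.

In the bending family, take $F_k=S_k^{-1/2}\operatorname{sym}(\theta_k)S_k^{-1/2}Q^{-1}$, where $\operatorname{sym}A=(A+A^\top)/2$. As $QQ^{-\top}=-I$, the gradient at zero has the same support as before. Its blocks are $\pm\operatorname{sym}(S_k^{-1/2}u_iu_j^\top S_k^{-1/2})$, with squared norms between $\frac12\alpha_{ik}\alpha_{jk}$ and $\alpha_{ik}\alpha_{jk}$. So (18) holds as well. ∎

### C.4 Proof of Proposition 4.1

Let $\mathcal I$ be the rows in the top $\lfloor\gamma/4\rfloor$ levels. Let $w$ be the indicator vector of the columns in the bottom $\lfloor\gamma/4\rfloor$ levels. Take $\Theta(\theta)=\Theta+\theta w^\top$, with $\theta$ supported on $\mathcal I$ and $\eta=\lambda/2$.

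Every altered entry has $s_i-t_j\ge\gamma/2$. So $\mathcal J$ is diagonal with trace $\lesssim Ne^{-\gamma/2L}+d\lambda^{-2}$. By (16) and convexity, the Bayes MSE is at least
$$\frac{\|w\|^2}{d^2}\cdot\frac{|\mathcal I|^2}{\operatorname{tr}\mathcal J}\gtrsim\frac d{Ne^{-\gamma/2L}+d\lambda^{-2}}.\qquad∎$$

## D PROOF OF THEOREM 5.1 – THE SIXTH-POWER BARRIER

Here $\pi$ denotes the circle constant. For $|a|\le1/8$ and $c\in\{0,\pi/2\}$, put
$$f(x)=x+a\sin(4x+c),\qquad F_a(x,y)=\frac{\sin(f(x)-f(y))}{\sqrt{f'(x)f'(y)}},\qquad \Theta^a_{ij}=\gamma\rho_i\rho'_jF_a(\phi_i,\psi_j).$$
Then $\Theta^0=\Theta$ and $\operatorname{rank}\Theta^a\le2$. If $\rho=\rho'$ and $\phi=\psi$, then $\Theta^a$ is skew-symmetric.

Let $z=x-y$. With $x+y$ fixed, $F_a$ is odd in $z$ and has derivative $1$ at $z=0$. Also $F_a(x+\pi,y)=-F_a(x,y)$. So $F_a-F_0$ vanishes to third order wherever $\sin z=0$. We may therefore write
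$$F_a-F_0=q(a,x,y)\sin^3z,$$
where $q$ is smooth, periodic in $x$ and $y$, and zero at $a=0$. With $\chi=2x+2y+c$,
$$\partial_aF_a\big|_{a=0}=2\cos\chi\,\sin2z\,\cos z-4\cos\chi\,\cos2z\,\sin z=4\cos\chi\,\sin^3z .$$
Hence $q=4a\cos\chi+O(a^2)$ uniformly, and
$$\Delta_{ij}:=\Theta^a_{ij}-\Theta_{ij}=\frac{q(a,\phi_i,\psi_j)}{(\gamma\rho_i\rho'_j)^2}\,\Theta_{ij}^3 .$$

For small $a$, we have $|\Delta_{ij}|\le|q|\,|\Theta_{ij}|\le|\Theta_{ij}|/2$. The values of $\cos^2\chi$ for the two choices of $c$ sum to one. So one choice gives
$$\|\Delta\|_F^2\gtrsim a^2\gamma^{-4}\sum_{i,j}\Theta_{ij}^6.$$

Between $\Theta_{ij}$ and $\Theta^a_{ij}$, we have $\dot\mu\le e^{-|\Theta_{ij}|/2}$. A sample at any entry thus has Kullback–Leibler divergence at most
$$\tfrac12\Delta_{ij}^2e^{-|\Theta_{ij}|/2}\lesssim a^2\gamma^{-4}\sup_{x\ge0}x^6e^{-x/2}\lesssim a^2\gamma^{-4}.$$
Take $a^2=c_0\gamma^4/(N+\gamma^4)$ for a small constant $c_0$. By the chain rule, the total divergence is at most $1/2$ under any policy. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point argument now gives $\mathrm{MSE}\ge\|\Delta\|_F^2/(16d^2)$ at one of $\Theta$ and $\Theta^a$, which is the claimed bound. ∎
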